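\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Bdc}{\mathcal{B}_{\rm dc}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{A Sharp Threshold for Collaborative Regeneration under Byzantine Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newcomers which repair a storage system together save bandwidth, provided that they can trust each other. Oggier and Datta bounded the capacity of collaborative regeneration with selfish or polluting nodes, and observed numerically that collaboration can backfire. We determine exactly when it is worthwhile, for deterministic zero-error schemes facing an omniscient adversary which picks its nodes anew at every repair. Take the number $d$ of helpers, the number $k$ of nodes read by a data collector, and the number $t\geq2$ of newcomers. Reduce each by one per selfish node and by two per polluter, and call the results $D$, $K$ and $\tau$, with $\tau$ taken to be at least $1$. If $1\leq K\leq D$ and there are at least $d+t+K-1$ nodes, then collaboration improves some point of the storage-bandwidth trade-off if and only if $(\tau-1)/(t-1)>(D-K+1)/d$. When it does not, we obtain the whole optimal trade-off. We also find the exact capacity, for every $t$ and every amount of storage and download, when only live nodes are Byzantine and each newcomer may send a fraction $1/t$ of a node's content to each of the others. Both results rest on a family of linear functional repair codes which correct errors at every repair and approach the min-cut bound. Their block lengths are far too large for practical use.
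\end{abstract}
\textbf{Keywords:} distributed storage, regenerating codes, collaborative repair, Byzantine faults, resiliency capacity

\section{Introduction}

A networked storage system survives the loss of its nodes by keeping redundant data, and by rebuilding that redundancy as nodes leave. Regenerating codes \cite{DGWWR} give the best trade-off between the storage and the bandwidth that this requires. When several nodes are replaced at once, the trade-off improves further if the newcomers exchange data among themselves \cite{KLS,SH}.

In an open system, every node which takes part in a repair can also spoil it. Oggier and Datta \cite{OD} studied two ways of doing so.
\begin{itemize}
\item \emph{Selfish nodes} withhold the data asked of them.
\item \emph{Polluters} answer with wrong data, which their victims may pass on in later repairs.
\end{itemize}
Either kind may be a live node or a newcomer. The upper bounds of \cite{OD} charge one node for each selfish node and two for each polluter, and their numerical evaluation suggested that a system under attack may be better off without collaboration.

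This leaves the designer with a question: \emph{given the number of Byzantine nodes, should the newcomers collaborate or not?} Upper bounds cannot answer it. To show that collaboration helps, one needs collaborative codes which survive the attack. To show that it never helps, one needs codes without collaboration which survive the same attack and are optimal at every storage level. Random network codes do not serve, since pollution spreads through them. Codes with exact repair can correct errors, but in general they do not reach the min-cut bound \cite{Tian}.

We answer the question for deterministic schemes which never err, against an adversary which knows everything and moves between repairs. The contributions are the following, with $D$, $K$, $\tau$ as in (\ref{eq:eff}) below and $1\leq K\leq D$.
(i) In a system with at least $d+t+K-1$ nodes, collaboration improves the trade-off somewhere if and only if
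\[
\frac{\tau-1}{t-1}>\frac{D-K+1}{d}.
\]
When this fails, we determine the whole optimal trade-off. A second threshold decides whether collaboration helps when storage is unlimited (Theorem \ref{thm:threshold}).
(ii) We determine the resiliency capacity of collaborative regeneration, for all $t$ and all amounts of storage and download, when the newcomers behave well and have enough bandwidth among themselves. We do the same when collaboration is absent or is entirely neutralized by the attack (Theorem \ref{thm:cap}).
(iii) To prove these results we construct \emph{ordered regenerating codes}. In such a code a node is only required to help nodes younger than itself. This freedom is enough to approach the min-cut bound while keeping every download a codeword of an MDS code.

Above the threshold, we do not determine the interior of the storage-bandwidth trade-off.

\section{Collaborative regeneration in brief}

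An object of size $B$ is stored over $n$ nodes, each holding an amount $\alpha$ of data. A data collector must be able to recover it from any $k$ of them. Time is divided into generations, in each of which $t$ nodes fail and $t$ newcomers replace them. Every newcomer first downloads $\beta$ from each of $d$ live nodes, its helpers, where $k\leq d\leq n-t$. It then sends $\beta'$, computed from this download, to each of the other newcomers. Finally it computes its content from all that it has received. This content need not equal the lost one, that is, repair is functional. The bandwidth per newcomer is
\[
\gamma=d\beta+(t-1)\beta',
\]
and regeneration without collaboration is the case $\beta'=0$.

Suppose that the $k$ nodes read by the data collector joined in successive groups of sizes $u_0,\ldots,u_{g-1}\leq t$. Cutting the information flow graph gives \cite{KLS,SH}
\begin{equation}\label{eq:classic}
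B\leq\sum_{i=0}^{g-1}u_i\min\Big\{\alpha,\Big(d-\sum_{j<i}u_j\Big)\beta+(t-u_i)\beta'\Big\}.
\end{equation}
The bounds of \cite{OD} have the same form, with $d$ and $t$ reduced by the number of selfish nodes, or by twice the number of polluters.

\section{The adversary}

In each generation the adversary designates up to $\Lc_0$ selfish nodes and $\Bc_0$ polluters among the live nodes, and up to $l$ selfish nodes and $b$ polluters among the newcomers. A selfish node may withhold any of its repair messages, and a polluter may replace any of them. Up to $\Bdc$ of the $k$ answers given to a data collector may also be replaced. The analysis of \cite{OD} has $\Bdc=0$, and defers the other case. The adversary knows the object and the scheme, and may choose different nodes each time. It acts on transmissions only. A node whose memory has been altered is covered by counting it as a polluter for the rest of its life.

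A \emph{scheme} consists of deterministic, possibly nonlinear, encoding and decoding maps. These may depend on the history so far, meaning which nodes failed and which helpers were contacted. They are not told who is Byzantine. Every data collector must recover the object, after every history of any length and under every attack. We do not require newcomers to detect or correct errors.

The \emph{resiliency capacity} $C(\alpha,\beta,\beta')$ is the supremum of the $B$ for which, for some $N>0$, a scheme stores at least $2^{NB}$ objects while contents, helper messages and messages between newcomers take at most $2^{N\alpha}$, $2^{N\beta}$ and $2^{N\beta'}$ values. The function $C$ is nondecreasing and homogeneous of degree one. Running copies of two schemes side by side shows that it is concave.

The effective parameters of the system are
\begin{equation}\label{eq:eff}
\begin{gathered}
D=d-\Lc_0-2\Bc_0,\qquad K=k-2\Bdc,\\
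\tau=\max\{1,\,t-l-2b\}.
\end{gathered}
\end{equation}
\emph{We assume throughout that $1\leq K\leq D$.} We write $s=D-K+1$ and $[m]=\{1,\ldots,m\}$. Recall that a code of minimum distance $\Lc_0+2\Bc_0+1=d-D+1$ corrects $\Lc_0$ erasures together with $\Bc_0$ errors.

\section{Capacity under Byzantine failures}

\subsection{A min-cut bound for arbitrary schemes}

The argument of \cite{OD} for polluters is phrased for linear codes. We need a bound for all schemes, and a slightly larger family of cuts. The cuts of \cite{OD} are those with $u'_i=u_i$ below.

\begin{prop}\label{prop:cut}
Let $m_0\geq0$, let $1\leq u_i\leq u'_i\leq\tau$ and $m_{i+1}=m_i+u_i$ for $0\leq i<g$, and suppose that $m_g=K$. Assume that $n\geq d+t+K-1$, or else that $(\tau-u'_i)\beta'=0$ for all $i$. Then
\[
C\leq m_0\alpha+\sum_{i=0}^{g-1}\big[u'_i(D-m_i)\beta+u_i(\tau-u'_i)\beta'\big].
\]
\end{prop}

\begin{IEEEproof}
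We first fix a history. Take $d$ initial nodes $h_1,\ldots,h_d$, and call $h_1,\ldots,h_{m_0}$ \emph{chosen}. Before generation $i$ there are $m_i$ chosen nodes. Let $H_i$ consist of them and of $h_{m_i+1},\ldots,h_d$. In generation $i$, we call $u'_i$ of the newcomers \emph{watched}, and they contact $H_i$. Then $u_i$ of the watched newcomers become chosen. If $n\geq d+t+K-1$, the $t$ failing nodes are taken outside the chosen nodes and outside $\{h_1,\ldots,h_d\}$, and the unwatched newcomers contact $h_1,\ldots,h_d$. Otherwise the failing nodes are taken outside $H_i$, and all newcomers contact $H_i$.

During repairs, the adversary will only touch messages addressed to watched newcomers. Define the \emph{signature} of an object to be the following unaltered data:
\begin{itemize}
\item the contents of $h_1,\ldots,h_{m_0}$;
\item in each generation $i$, the messages from $h_{m_i+1},\ldots,h_D$ to the watched newcomers;
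\item in each generation $i$, the messages from $\tau-u'_i$ fixed unwatched newcomers to the $u_i$ chosen ones.
\end{itemize}
The signature depends only on the object. Indeed, if $n\geq d+t+K-1$, unwatched newcomers download only from initial nodes, and otherwise the third item carries no information. The number of signatures is at most $2^{NV}$, where $V$ is the claimed bound. It therefore suffices to show that no scheme can store two objects with the same signature.

Run the system once with each of two such objects. We show by induction that the adversary can give each chosen node the same content in both runs. In generation $i$, a watched newcomer receives the same messages in both runs from the chosen nodes and from $h_{m_i+1},\ldots,h_D$. Split $h_{D+1},\ldots,h_d$ into three sets of sizes $\Lc_0$, $\Bc_0$, $\Bc_0$. The first set withholds its messages in both runs. In the first run, the second set sends what it sends in the second run. In the second run, the third set sends what it sends in the first run. Each watched newcomer now has the same download in both runs, and hence sends the same messages.

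A chosen newcomer thus hears the same from the watched newcomers, and from the $\tau-u'_i$ which appear in the signature. The remaining $t-\tau\leq l+2b$ newcomers are split into three sets and treated in the same way. This completes the induction.

Finally, a data collector reads the $K$ chosen nodes and $2\Bdc$ others. Half of the latter lie in each run, so that its view is the same in both. It errs in one of them.
\end{IEEEproof}

The condition on $n$ keeps polluted contents from flowing back to the source side of the cut. Such feedback is known to matter in network error correction \cite{KHEA}.

Taking $u_i=u'_i=1$ and the best $m_0$ gives
\begin{equation}\label{eq:singles}
C\leq\sum_{i=0}^{K-1}\min\{\alpha,(D-i)\beta+(\tau-1)\beta'\},
\end{equation}
whenever $n\geq d+t+K-1$ or $(\tau-1)\beta'=0$.

\subsection{Two exact capacities}

\begin{thm}\label{thm:cap}
Let $1\leq K\leq D$ and $n\geq d+t$.

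(a) If $l=b=0$ and $\beta'\geq\alpha/t$, then
\begin{equation}\label{eq:ample}
C=\min_{0\leq m\leq K}\Big\{m\alpha+t\beta\!\!\sum_{0\leq i<(K-m)/t}\!\!(D-m-it)\Big\}.
\end{equation}

(b) If $(\tau-1)\beta'=0$, then
\begin{equation}\label{eq:alone}
C=\sum_{i=0}^{K-1}\min\{\alpha,(D-i)\beta\}.
\end{equation}

In both cases $C$ is approached by linear codes in which every newcomer corrects all the errors in its download.
\end{thm}

\begin{IEEEproof}
(a) Here $\tau=t$. Proposition \ref{prop:cut} gives the upper bound, with $m_0=m$, all $u'_i=t$, and all $u_i=t$ except possibly the last. This settles the case $\beta=0$, so we may assume $\beta=1$.

Write $K=\kappa t+\rho$ with $0\leq\rho<t$. For $0\leq g\leq\kappa$, the term $m=K-gt$ of (\ref{eq:ample}) is
\[
P_g(\alpha)=(K-gt)\alpha+t\sum_{i=1}^{g}(D-K+it).
\]
If $\rho>0$, the term $m=0$ is the constant
\[
P_*=t\sum_{i=0}^{\kappa}(D-it).
\]
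The lines $P_{g-1}$ and $P_g$ meet at $a_g$, and $P_\kappa$ meets $P_*$ at $a_*$, where
\[
a_g=D-K+gt,\qquad a_*=(\kappa+1)t+t(D-K)/\rho.
\]
We have $0<a_1<\cdots<a_\kappa<a_*$, and the last of the lines is constant whether or not $\rho=0$. Proposition \ref{prop:corners} below shows that $C(a,1,a/t)$ reaches the height of these lines at each of the points $a=a_g$, and at $a=a_*$ if $\rho>0$. By concavity and monotonicity, $C(\alpha,1,\alpha/t)$ is at least the minimum of the lines for every $\alpha$.

(b) The upper bound is (\ref{eq:singles}). For $t=1$ there are no messages between newcomers, and (\ref{eq:ample}) equals (\ref{eq:alone}). For general $t$, use the scheme for $t=1$, treating a generation as $t$ consecutive single repairs whose helpers are all among the $n-t$ survivors.
\end{IEEEproof}

When $t$ divides $K$, the proof shows that (\ref{eq:ample}) equals (\ref{eq:classic}) with $D,K$ in place of $d,k$ and all $u_i=t$. The bound of \cite{OD} is then exact. Otherwise it need not be, since without cuts having $u'_i>u_i$ it can exceed all that a generation downloads.

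\subsection{When collaboration pays}

Let $C^*(\alpha,\gamma)$ be the supremum of $C(\alpha,\beta,\beta')$ subject to $d\beta+(t-1)\beta'\leq\gamma$. We say that \emph{collaboration pays} at $(\alpha,\gamma)$ if $C^*(\alpha,\gamma)>C(\alpha,\gamma/d,0)$.

\begin{thm}\label{thm:threshold}
Let $t\geq2$, $1\leq K\leq D$ and $n\geq d+t+K-1$. Collaboration pays at some $(\alpha,\gamma)$ if and only if
\begin{equation}\label{eq:threshold}
\frac{\tau-1}{t-1}>\frac{D-K+1}{d}.
\end{equation}
More precisely:

(a) If (\ref{eq:threshold}) fails, then for all $\alpha$ and $\gamma$
\[
C^*(\alpha,\gamma)=\sum_{i=0}^{K-1}\min\Big\{\alpha,\frac{(D-i)\gamma}{d}\Big\}.
\]
If the reverse inequality is strict, the capacity at any point with $\beta'>0$ is matched without collaboration, using the same storage and strictly less bandwidth.

(b) If (\ref{eq:threshold}) holds, then the size $B=K\alpha$ is achievable with
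\[
\gamma=\frac{d+t-1}{D-K+\tau}\,\alpha,
\]
whereas without collaboration it requires the strictly larger bandwidth $d\alpha/(D-K+1)$. If $\tau\leq K$, the former value is the minimum over all schemes.

(c) With unlimited storage and $\gamma>0$, collaboration pays if and only if
\begin{equation}\label{eq:threshold2}
\frac{\tau-1}{t-1}>\frac{2D-K+1}{2d}.
\end{equation}
\end{thm}

\begin{IEEEproof}
(a) Given $\beta$ and $\beta'$, put $\tilde\beta=\beta+(\tau-1)\beta'/s$. Since $D-i\geq s$ for $i<K$, the bound (\ref{eq:singles}) and Theorem \ref{thm:cap}(b) give
\[
C(\alpha,\beta,\beta')\leq\sum_{i=0}^{K-1}\min\{\alpha,(D-i)\tilde\beta\}=C(\alpha,\tilde\beta,0).
\]
The failure of (\ref{eq:threshold}) means that $d\tilde\beta\leq d\beta+(t-1)\beta'$. This is strict if $\beta'>0$ and the reverse of (\ref{eq:threshold}) is strict. The formula for $C^*$ now follows from (\ref{eq:alone}).

(b) Here $\tau\geq2$. Proposition \ref{prop:msr} below stores $K\alpha$ with $\beta=\beta'=\alpha/(s+\tau-1)$. Without collaboration, (\ref{eq:alone}) requires $s\beta\geq\alpha$. The inequality $(d+t-1)/(s+\tau-1)<d/s$ is equivalent to (\ref{eq:threshold}).

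Now let $\tau\leq K$ and $C\geq K\alpha$. From (\ref{eq:singles}) we get $\alpha\leq s\beta+(\tau-1)\beta'$, and hence
\[
\gamma\geq\Big(d-\frac{(t-1)s}{\tau-1}\Big)\beta+\frac{t-1}{\tau-1}\,\alpha.
\]
The coefficient of $\beta$ is positive. Proposition \ref{prop:cut} with $g=1$ and $u_0=u'_0=\tau$ gives $\beta\geq\alpha/(s+\tau-1)$. Substituting it yields the stated value.

(c) With unlimited storage, (\ref{eq:singles}) reads
\[
C\leq K\Big[\frac{2D-K+1}{2}\,\beta+(\tau-1)\beta'\Big],
\]
with equality at $\beta'=0$ by (\ref{eq:alone}). If (\ref{eq:threshold2}) fails, then for fixed $\gamma$ the right side is largest at $\beta'=0$. If it holds, the right side is strictly larger at $\beta'=\beta/2$, where Proposition \ref{prop:mbr} below attains it.
\end{IEEEproof}

\subsection{Reading the threshold}

The left side of (\ref{eq:threshold}) is the fraction of the exchanged data which remains useful under attack. The right side is the useful fraction of the download, for the last node in a cut. Suppose that there are no selfish nodes, and that the polluting live nodes also lie to data collectors, so that $\Bdc=\Bc_0$. Then (\ref{eq:threshold}) becomes
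\[
\frac{2b}{t-1}<\frac{k-1}{d}.
\]
Within the range of the theorem, the number of polluting live nodes then affects the capacity, but not the decision.

\begin{ex}
Take the parameters $d=48$, $k=32$, $t=4$ and $\Bc_0=b=1$ used in \cite{OD}, with no selfish nodes and $n\geq83$. The left side of (\ref{eq:threshold}) is $1/3$. If data collectors are answered truthfully, the right side is $15/48$. Collaboration then pays, though barely: at minimum storage, the optimal $\gamma/\alpha$ is $3.1875$ instead of $3.2$. If one node may lie to the data collector, the right side is $17/48$, and collaboration pays nowhere.
\end{ex}

\section{Ordered regenerating codes}\label{sec:ordered}

In this section $l=b=0$. We work over the algebraic closure $\FF$ of $\FF_2$. Each code involves finitely many coefficients, so it is defined over a finite subfield. The \emph{rank} of a family of linear maps with a common domain is the codimension of their common kernel.

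We first construct codes for a fixed number of generations, and remove this restriction in Subsection \ref{sub:forever}. The $p$th node of generation $j$ is written $(j,p)$.

\begin{defn}
An \emph{ordered code} of length $T$, height $a$ and unit $z\geq1$ consists of finite dimensional spaces $F,U,W,Z$ with
\[
\dim Z=z,\qquad\dim U=Dz,\qquad\dim W=az,
\]
and, for $j\in[T]$ and $p,q\in[t]$, of linear maps
\begin{align*}
v_{jq}&:F\to U, & x_{jp}&:U\to Z,\\
r_{jqp}&:U\to W, & \pi_{jq}&:W\to Z.
\end{align*}
Writing $w_{jp}=\sum_q r_{jqp}v_{jq}$, we require the following.
\begin{itemize}
\item[(A)] $\pi_{jq}w_{ip}=x_{ip}v_{jq}$ whenever $i<j$.
\item[(B)] Any $m$ of the $x_{ip}$ have rank $\min\{m,D\}z$.
\item[(C)] For all $j,q$, the maps $r_{jq1},\ldots,r_{jqt}$, together with any $m\geq0$ of the $x_{ip}$ with $i<j$, have rank $\min\{a+m,D\}z$.
\item[(D)] Each $r_{jqp}$ has rank at most $az/t$.
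\end{itemize}
The code has \emph{rate} $R$ if any $K$ of the $w_{jp}$ have rank at least $Rz$. When $t$ divides $a$, it has \emph{span} $S$ if every family which contains, for each $q$, at least $a/t$ of the $v_{jq}$ has rank at least $Sz$. It is \emph{uniform} if $r_{jqp}=r_{qp}$ does not depend on $j$.
\end{defn}

The object is $f\in F$, and node $(i,p)$ stores $w_{ip}f$. It helps a younger node $(j,q)$ by applying $\pi_{jq}$ to its content. By (A) and (B), the messages received by $(j,q)$ form an MDS encoding of $v_{jq}f$, whoever the helpers are. Having decoded it, this node sends $r_{jqp}v_{jq}f$ to $(j,p)$, which adds up what it gets. Property (C) serves the induction below, and the span is needed only for the corner $a_*$.

\begin{ex}\label{ex:base}
For $0\leq a<t$, there are ordered codes of every length with rate $Ka$. Let the object be a $D\times a$ matrix $M$. Take row vectors $x_{jp}\in\FF^D$, any $D$ of them independent, and column vectors $\psi_1,\ldots,\psi_t\in\FF^a$, any $a$ of them independent. Put
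\[
v_{jq}M=M\psi_q,\quad w_{jp}M=x_{jp}M,\quad\pi_{jq}w=w\psi_q.
\]
Then (A) and (B) hold with $z=1$, and the rate is $Ka$.

Fix $c\in[t]$, and say that $q$ serves $p$ if $(p-q+c)\bmod t<a$. Each $p$ is served by $a$ indices $q$, whose vectors $\psi_q$ have a dual basis $\psi^*_{qp}$. Put $r_{jqp}u=(x_{jp}u)\psi^*_{qp}$ if $q$ serves $p$, and $r_{jqp}=0$ otherwise. Then $w_{jp}=\sum_qr_{jqp}v_{jq}$. Each $q$ serves $a$ nodes, which gives (C). A given $q$ serves a given $p$ for $a$ values of $c$, so the direct sum of these codes over all $c$ satisfies (D) as well, with $z=t$. For $a=0$ the span is $0$.
\end{ex}

We now alternate two operations. The first raises the height of a uniform code, and loses uniformity. The second restores it.

\subsection{Raising the height}

The idea is to replace every map by a running sum over past generations, and to add new data in the part of the download which the maps $r_{qp}$ ignore.

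\begin{lem}\label{lem:raise}
Suppose that there is a uniform ordered code of length $T+1$, height $a\leq D$ and rate $R$. Then there is an ordered code of length $T$, height $a+t$ and rate $R+t\min\{K,D-a\}$. If $t$ divides $a$ and the first code has span $S$, the second has span $S+t(D-a)$.
\end{lem}

\begin{IEEEproof}
Let $O_q=\bigcap_p\ker r_{qp}$, which has dimension $(D-a)z$ by (C). Keep $U$ and $Z$, and put
\[
F'=F\oplus O_1\oplus\cdots\oplus O_t,\qquad W'=W\oplus Z^t.
\]
For a nonzero $\lambda\in\FF$, let $\bar v_{jq}=\sum_{h\leq j}\lambda^hv_{hq}$, and define $\bar x_{jp}$, $\bar w_{jp}$ and $\bar\pi_{jq}$ likewise. For $f'=(f,o_1,\ldots,o_t)$, set
\begin{gather*}
v'_{jq}f'=o_q+\bar v_{jq}f,\qquad x'_{jp}=\bar x_{jp},\\
\pi'_{jq}(w,e_1,\ldots,e_t)=e_q+\bar\pi_{jq}w.
\end{gather*}
Set $r'_{jqp}u=(r_{qp}u,e_1,\ldots,e_t)$, where
\[
e_q=\bar x_{jp}u-\bar\pi_{jq}r_{qp}u,\qquad e_{q'}=-\bar\pi_{jq'}r_{qp}u\quad(q'\neq q).
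\]
By uniformity and the choice of $O_q$, we have $\sum_qr_{qp}v'_{jq}f'=\bar w_{jp}f$. The content of node $(j,p)$ is therefore
\begin{equation}\label{eq:content}
w'_{jp}f'=\Big(\bar w_{jp}f,\ \big(\bar x_{jp}v'_{jq}f'-\bar\pi_{jq}\bar w_{jp}f\big)_{q\in[t]}\Big).
\end{equation}

\emph{Property (A).} For $i<m$, summing (A) for the given code over the generations $h\leq i$ gives $\bar x_{ip}v_{mq}=\pi_{mq}\bar w_{ip}$. Hence, for $i<j$,
\begin{align*}
\bar x_{ip}v'_{jq}f'&=\bar x_{ip}v'_{iq}f'+\sum_{i<m\leq j}\lambda^m\bar x_{ip}v_{mq}f\\
&=\bar x_{ip}v'_{iq}f'+(\bar\pi_{jq}-\bar\pi_{iq})\bar w_{ip}f,
\end{align*}
which equals $\pi'_{jq}w'_{ip}f'$ by (\ref{eq:content}).

\emph{Choice of $\lambda$.} The maps $\lambda^{-j}\bar x_{jp}$, $\lambda^{-j}\bar w_{jp}$ and, for $i<j$, $\lambda^{-j}(\bar v_{jq}-\bar v_{iq})$ are polynomials in $1/\lambda$. Their constant terms are $x_{jp}$, $w_{jp}$ and $v_{jq}$. A minor which is nonzero at $1/\lambda=0$ vanishes for only finitely many $\lambda$. We can thus fix $\lambda$ so that, in any family of maps of the given code, substituting these polynomials for their constant terms does not lower the rank.

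\emph{Properties (B), (C), (D).} Property (B) is now immediate. The kernel of $r'_{jqp}$ is $\ker r_{qp}\cap\ker\bar x_{jp}$, which gives (D). It also shows that a family as in (C) has the same kernel as $r_{q1},\ldots,r_{qt}$ together with $t+m$ distinct maps $\bar x_{ip}$, $i\leq T$. By (C) for the given code at $j=T+1$, its rank is $\min\{a+t+m,D\}z$.

\emph{Rate.} Take $K$ nodes. The first components of (\ref{eq:content}) depend only on $f$, and have rank at least $Rz$. On the subspace $f=0$, the other components are the $\bar x_{jp}o_q$. By (C) again, they have rank $(\min\{a+K,D\}-a)z$ on each $O_q$. The total rank is at least the sum of these ranks.

\emph{Span.} For each $q$, take $a/t+1$ of the $v'_{jq}$ and subtract the earliest from the others. The differences depend only on $f$, and together have rank at least $Sz$. On the subspace $f=0$, the earliest ones determine $o_1,\ldots,o_t$.
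\end{IEEEproof}

\subsection{Restoring uniformity}

We shall take many copies of a very long code, and let generation $j$ play a different generation of the long code in each copy. The copies are then permuted so that all generations appear to apply the same maps $r$. The starting point is a lemma of Gravin, Sun and Tang. We state it for a uniform choice from a finite family, which follows from their version by rational approximation.

\begin{lem}[{\cite[Lemma 2.4]{GST}}]\label{lem:osi}
For all $m\geq1$ and $\delta>0$, there are $L$ and a nonempty finite family $\Phi$, with repetitions allowed, of strictly increasing maps $[m]\to[L]$ with the following property. If $I,J\subseteq[m]$ have the same size and $\phi$ is uniform in $\Phi$, then the sequences $\phi|_I$ and $\phi|_J$ are within total variation distance $\delta$.
\end{lem}

We need to realize these approximate symmetries by permutations which satisfy exact commutation relations.

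\begin{lem}\label{lem:layers}
For all $T\geq1$ and $\eps>0$, there are an integer $L$, a nonempty finite set $\Omega$, functions $\sigma_j,\sigma'_j:\Omega\to[L]$ and permutations $\mu_j,\xi_j,\eta_j$ of $\Omega$, for $j\in[T]$, such that:
\begin{itemize}
\item[(i)] $\sigma_1(\omega)<\cdots<\sigma_T(\omega)$ for all $\omega$;
\item[(ii)] $\xi_i\mu_j=\eta_j\mu_i$ for all $i<j$;
\item[(iii)] for all $\omega$ in a set $G$ with $|G|\geq(1-\eps)|\Omega|$, all $j$, and all $i<j$,
\begin{gather*}
\sigma_T(\mu_j\omega)=\sigma_j(\omega),\qquad\sigma_i(\mu_j\omega)=\sigma_i(\omega),\\
\sigma'_j(\mu_i\omega)=\sigma_j(\omega).
\end{gather*}
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $\delta=\eps/T^3$ and $L_0=0$. For $j=1,\ldots,T$, let $\Phi_j$ be a family of maps $[L_{j-1}+1]\to[L_j]$ given by Lemma \ref{lem:osi}. Put $L=L_T$ and $\Omega=\Phi_1\times\cdots\times\Phi_T$. For $\omega=(\phi_1,\ldots,\phi_T)$, let $c_j=\phi_j(L_{j-1}+1)$ be the largest value of $\phi_j$, and put
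\[
\sigma_j(\omega)=\phi_T\cdots\phi_{j+1}(c_j).
\]
Since $\phi_{j+1}(c_j)<c_{j+1}$, (i) holds.

Let $i<T$ and $c\in[L_i]$. Apply Lemma \ref{lem:osi} to $\Phi_{i+1}$, with $I=[c]$ and $J=[c-1]\cup\{L_i+1\}$. Matching equal sequences gives a permutation $\theta_{i,c}$ of $\Phi_{i+1}$ such that, for all but a fraction $\delta$ of the $\phi$,
\begin{equation}\label{eq:match}
(\theta_{i,c}\phi)|_{[c-1]}=\phi|_{[c-1]},\quad(\theta_{i,c}\phi)(c)=\phi(L_i+1).
\end{equation}
Let $y_i$ be the permutation of $\Omega$ which replaces $\phi_{i+1}$ by $\theta_{i,c_i}\phi_{i+1}$. It reads and writes only the coordinates $i$ and $i+1$. Hence $y_i$ and $y_j$ commute when $|i-j|\geq2$.

We claim that, outside a fraction $\delta$ of $\Omega$,
\begin{equation}\label{eq:shift}
\sigma_iy_i=\sigma_{i+1},\qquad\sigma_jy_i=\sigma_j\quad(j\neq i,i+1).
\end{equation}
The first identity comes from the second part of (\ref{eq:match}). For $j<i$, the definition of $\sigma_j$ evaluates $\phi_{i+1}$ at a point smaller than $c_i$, so the first part of (\ref{eq:match}) applies. For $j>i+1$, the function $\sigma_j$ does not depend on $\phi_{i+1}$.

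Now put $\nu_j=y_1\cdots y_{j-1}$, and
\begin{align*}
\mu_j&=(y_j\cdots y_{T-1})^{-1}, & \sigma'_j&=\sigma_j\nu_T,\\
\xi_i&=\nu_{i+1}\nu_i\nu_{i+1}^{-1}\nu_T, & \eta_j&=\nu_j\nu_T,
\end{align*}
with $\xi_T$ the identity. Note that $\nu_T\mu_j=\nu_j$. For $i<j$, the product $\nu_{i+1}^{-1}\nu_j=y_{i+1}\cdots y_{j-1}$ commutes with $\nu_i$. Thus $\xi_i\mu_j=\nu_j\nu_i=\eta_j\mu_i$, which is (ii).

Permutations preserve the sizes of exceptional sets. Repeated use of (\ref{eq:shift}) therefore shows that each of
\[
\sigma_j\mu_j^{-1}=\sigma_T,\qquad\sigma_i\mu_j^{-1}=\sigma_i,\qquad\sigma_j\nu_i=\sigma_j,
\]
where $i<j$, fails on at most a fraction $T\delta$ of $\Omega$. After composing the first two with $\mu_j$, these are the $T^2$ identities of (iii).
\end{IEEEproof}

\begin{lem}\label{lem:uniform}
Suppose that ordered codes of height $a$, rate $R$ and (if $t$ divides $a$) span $S$ exist in every length. Then, for every $\eps>0$, uniform ones exist in every length, with rate $(1-\eps)R$ and span $(1-\eps)S$.
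\end{lem}

\begin{IEEEproof}
Given $T$, apply Lemma \ref{lem:layers}, and take a code of length $L$. The new spaces are $U^\Omega$, $W^\Omega$ and $Z^\Omega$. The new objects are the functions $f:\Omega\to F$ which vanish outside $G$. Define
\begin{align*}
(\hat v_{jq}f)(\mu_j\omega)&=v_{\sigma_j(\omega),q}\,f(\omega),\\
(\hat r_{qp}u)(\omega)&=r_{\sigma_T(\omega),q,p}\,u(\omega),\\
(\hat x_{ip}u)(\xi_i\omega)&=x_{\sigma_i(\omega),p}\,u(\omega),\\
(\hat\pi_{jq}w)(\eta_j\omega)&=\pi_{\sigma'_j(\omega),q}\,w(\omega).
\end{align*}
The maps $\hat r_{qp}$ do not depend on the generation. The first identity of (iii) gives
\[
(\hat w_{ip}f)(\mu_i\omega)=w_{\sigma_i(\omega),p}\,f(\omega).
\]
For $i<j$, evaluate $\hat\pi_{jq}\hat w_{ip}f$ and $\hat x_{ip}\hat v_{jq}f$ at the point $\eta_j\mu_i\omega=\xi_i\mu_j\omega$. If $\omega\notin G$, both vanish. If $\omega\in G$, the other two identities of (iii) give the values
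\[
\pi_{\sigma_j(\omega),q}\,w_{\sigma_i(\omega),p}\,f(\omega),\qquad x_{\sigma_i(\omega),p}\,v_{\sigma_j(\omega),q}\,f(\omega).
\]
These are equal because $\sigma_i(\omega)<\sigma_j(\omega)$. This proves (A).

Permuting the output of a map does not change its kernel. Each rank for the new code is thus a sum of ranks for the old code, with generation $i$ replaced by $\sigma_i(\omega)$. For the maps $\hat x$ and $\hat r$ the sum is over $\Omega$, and (i) gives (B), (C) and (D) with unit $|\Omega|z$. For the maps $\hat w$ and $\hat v$ the sum is over $G$, which gives the rate and the span.
\end{IEEEproof}

Define $R(a)=Ka$ for $0\leq a<t$, and
\[
R(a+t)=R(a)+t\min\{K,D-a\}\qquad(0\leq a\leq D).
\]
Starting from Example \ref{ex:base}, and applying Lemmas \ref{lem:uniform} and \ref{lem:raise} in turn, we obtain the following by induction on $a$.

\begin{prop}\label{prop:ordered}
For every integer $a$ with $0\leq a\leq D+t$ and every $\eps>0$, there are ordered codes of every length with height $a$ and rate $R(a)-\eps$. If $t$ divides $a$, they can also be taken to have span $t\sum_{0\leq i<a/t}(D-it)-\eps$.
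\end{prop}

\subsection{Running forever}\label{sub:forever}

An ordered code runs out of generations. To sustain the system, we cut the object into stripes, and label the generations differently in each stripe. Now and then a stripe is repaired at full cost, which lets it reuse its labels. A \emph{word} is a sequence of $n$ entries from $[L]\cup\{*\}$ in which the entries other than the blank $*$ strictly increase.

\begin{lem}\label{lem:words}
For every $\eps>0$, there are $L$ and a nonempty finite multiset $\Wc$ of words such that:
\begin{itemize}
\item[(i)] the multiset obtained by deleting position $i$ from all the words does not depend on $i$;
\item[(ii)] at most a fraction $\eps$ of the words contain a blank.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Start with the family $\Phi$ of Lemma \ref{lem:osi}, for $m=n$. For $I\subseteq[n]$ and a sequence $y$ without blanks, let $N_I(y)$ count the current words whose restriction to $I$ is $y$. We proceed in stages $e=n-1,\ldots,1$. At stage $e$, for each $I$ of size $e$ and each $y$, add
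\[
\max_{|J|=e}N_J(y)-N_I(y)
\]
copies of the word which equals $y$ on $I$ and is blank elsewhere. Such a word changes no other count $N_J$ with $|J|\geq e$. At the end, therefore, $N_I=N_J$ whenever $|I|=|J|$. By inclusion-exclusion, these counts and the total number of words determine how often each pattern, blanks included, appears on a given set of $n-1$ positions. This gives (i).

If $A$ words were added before a stage, then $\sum_y|N_I(y)-N_J(y)|\leq2\delta|\Phi|+2A$ for $|I|=|J|$. That stage thus adds at most $4^n(2\delta|\Phi|+2A)$ words. In total at most $c_n\delta|\Phi|$ words are added, where $c_n$ depends only on $n$. A small enough $\delta$ gives (ii).
\end{IEEEproof}

\begin{lem}\label{lem:scheme}
Let $a\geq1$ be rational. Suppose that for every $\eps>0$ there are codes of every length, with height $a$ and rate $R-\eps$, which satisfy (A), (B) and (D). Then $C(a,1,a/t)\geq R$.
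\end{lem}

\begin{IEEEproof}
Take $\Wc$ and $L$ from Lemma \ref{lem:words}, and a code of length $L$. Since $\FF$ is infinite, some subspace $F_0\subseteq F$ of dimension at least $(R-\eps)z$ meets trivially the common kernel of every $K$ of the $w_{jp}$. Thus any $K$ nodes determine an object in $F_0$, and $\dim F_0\leq Kaz$. We now pass to a finite field of definition.

Store $|\Wc|$ stripes, each an element $f\in F_0$. We maintain a list of $n$ groups. Every live node belongs to a listed group, and the members of a group have distinct indices $p\in[t]$. Each stripe has a word, which assigns a label to each listed group. The invariant is the following.
\begin{itemize}
\item The words of the stripes form the multiset $\Wc$.
\item In each stripe, member $p$ of a group labelled $j$ stores $w_{jp}f$, and members of a group labelled $*$ store $f$.
\end{itemize}
Initially each node is in a group of its own. Under the invariant, any $K$ live nodes determine every stripe. The answers of $k$ nodes thus form a code of distance at least $k-K+1=2\Bdc+1$, and data collectors succeed.

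When $t$ nodes fail, some listed group has no live member. Delete it from the list and from all the words. By Lemma \ref{lem:words}(i), the shortened words form the same multiset as when the last position is deleted from $\Wc$. We can therefore append a label to each of them so as to restore $\Wc$. The newcomers form a new group at the end of the list, with these labels. All this depends only on the history.

Consider a stripe whose new word has no blank. The label $j$ of the newcomers exceeds those of all live nodes. A helper with label $i$ and index $p$ sends $\pi_{jq}w_{ip}f=x_{ip}v_{jq}f$ to newcomer $q$. By (B), the $d$ messages form a code of distance $d-D+1$, so the newcomer recovers $v_{jq}f$ despite the attack. It sends $r_{jqp}v_{jq}f$ to newcomer $p$, using at most $az/t$ symbols by (D). Newcomer $p$ obtains $w_{jp}f$ by addition.

In a stripe whose new word has a blank, each helper sends all that it holds of the stripe. Since $K\leq D$, these messages also form a code of distance at least $d-D+1$. Every newcomer decodes $f$ and computes its content. The invariant is restored.

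By Lemma \ref{lem:words}(ii), the storage and the download per helper average at most $(a+\eps Ka)z$ and $(1+\eps Ka)z$ symbols per stripe. This holds for every node and every repair. Hence $(1+\eps Ka)\,C(a,1,a/t)\geq R-\eps$, and we let $\eps\to0$.
\end{IEEEproof}

\subsection{Reaching the corners}

We return to the notation in the proof of Theorem \ref{thm:cap}.

\begin{prop}\label{prop:corners}
Let $l=b=0$. Then $C(a_g,1,a_g/t)\geq P_g(a_g)$ for $1\leq g\leq\kappa$. If $\rho>0$, then also $C(a_*,1,a_*/t)\geq P_*$.
\end{prop}

\begin{IEEEproof}
The recursion gives $R(a)=Ka$ for $a\leq a_1$, so that $R(a_1)=P_0(a_1)=P_1(a_1)$. It also gives $R(a_{g+1})=R(a_g)+t(K-gt)$, and $K-gt$ is the slope of $P_g$. Thus $R(a_g)=P_g(a_g)$ for all $g\leq\kappa$. The first claim follows from Proposition \ref{prop:ordered} and Lemma \ref{lem:scheme}.

Let $\rho>0$. Take an ordered code of length $T+\kappa+1$, height $(\kappa+1)t$ and span $P_*-\eps$. By taking $\rho$ copies of it, we may assume that $e=(D-K)z/\rho$ is an integer. Let every node $(j,p)$ with $j\leq T$ store in addition, for each $q$, a further $e$ generic linear functions of $v_{jq}f$. These are appended to $r_{jqp}$ and ignored by the maps $\pi$. The resulting code has length $T$ and height $a_*$, and satisfies (A), (B) and (D). It remains to show that its rate is $P_*-\eps$.

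We use Rado's theorem in its defect form \cite{Rado,Perfect}. Given subspaces $E_0,E_1,\ldots,E_m$, the largest dimension spanned by $E_0$ together with $e$ vectors from each of $E_1,\ldots,E_m$ is
\[
\min_{A\subseteq[m]}\Big\{\dim\Big(E_0+\sum_{i\in A}E_i\Big)+e(m-|A|)\Big\}.
\]
Over an infinite field, a generic choice attains finitely many such maxima at once.

Fix $K$ nodes, and let $E_0$ be spanned by the coordinates of their original maps $w_{jp}$. For each of these nodes $(j,p)$ and each $q$, take the subspace spanned by the coordinates of $v_{jq}$. Let $A$ be a set of these $Kt$ pairs of a node and an index. Let $g_q$ be the number of distinct generations which occur in $A$ with the index $q$.

For each $q$ with $g_q\leq\kappa$, adjoin to the sum of subspaces $\kappa+1-g_q$ of the maps $v_{jq}$ with $j>T$. The dimension is then at least $(P_*-\eps)z$, by the definition of the span. Each adjoined map adds at most $(D-K)z=\rho e$ to it. Indeed, if the $K$ contents vanish, then by (A) and (B) the vector $v_{jq}f$ lies in a fixed subspace of that dimension. On the other hand, the number of pairs with index $q$ outside $A$ is at least
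\[
K-g_qt\geq(\kappa+1-g_q)\rho.
\]
The term $e(m-|A|)$ thus makes up for all the adjoined maps, and the minimum is at least $(P_*-\eps)z$. Lemma \ref{lem:scheme} concludes the proof.
\end{IEEEproof}

\section{Exact codes with Byzantine newcomers}

Theorem \ref{thm:threshold} also needs collaborative codes at the two ends of the trade-off. In this section $\tau\geq2$, so that $t-\tau=l+2b$. The first code uses the diagonal parity checks of Ye and Barg \cite{YB}, replicated as in Ye's collaborative code \cite{Ye}. We choose the repair maps generically, so that the messages between newcomers form an error correcting code as well.

\begin{prop}\label{prop:msr}
The size $B=K\alpha$ is achievable, with exact repair, for $\beta=\beta'=\alpha/(s+\tau-1)$.
\end{prop}

\begin{IEEEproof}
Let $m=s+\tau-1$, and take distinct $\lambda_{i,e}\in\FF$ for $i\in[n]$, $e\in[s]$. Node $i$ stores a function $c_i:[s]^n\to\FF^m$, subject to
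\begin{equation}\label{eq:checks}
\sum_{i=1}^n\lambda_{i,y_i}^{h}\,c_i(y)=0\qquad(0\leq h<n-K)
\end{equation}
for all $y\in[s]^n$. Thus $\alpha=ms^n$, $B=K\alpha$, and any $K$ nodes determine the object. Data collectors therefore succeed.

Let $y^{j,e}$ denote $y$ with its $j$th entry set to $e$. For $s\times m$ matrices $G_{j,e}$, put
\[
(S_jc)(y)=\sum_{e=1}^sG_{j,e}\,c(y^{j,e}).
\]
This does not depend on $y_j$, so $S_jc$ consists of $s^n$ symbols. Helper $i$ sends $S_jc_i$ to newcomer $j$. From (\ref{eq:checks}),
\[
\sum_{i\neq j}\lambda_{i,y_i}^h(S_jc_i)(y)+\sum_{e=1}^s\lambda_{j,e}^hG_{j,e}\,c_j(y^{j,e})=0.
\]
These are the checks of an MDS code of length $n-1+s$ and dimension $K+s-1=D$. Newcomer $j$ is sent $d$ of its coordinates, and decodes the whole codeword despite the attack. It learns $G_{j,y_j}c_j(y)$ for all $y$, and $S_jc_i$ for all $i\neq j$. It sends $S_jc_i$ to each newcomer $i$.

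We claim that, for suitable matrices, the values $G_{j,y_j}c_j(y)$ and $(S_ic_j)_{i\in J}$ determine $c_j$, for every $j$ and every set $J$ of $\tau-1$ other nodes. This asks that certain minors be nonzero, so it suffices to satisfy it for each pair $(j,J)$ separately. Let every $G_{j,e}$ be the projection onto the first $s$ coordinates. If $i$ is the $h$th member of $J$, let $G_{i,e}$ copy coordinate $s+h$ into position $e$ and put zeros elsewhere. Then $S_ic_j$ lists coordinate $s+h$ of every $c_j(y)$, which proves the claim.

Two candidates for $c_j$ which agree with the download of newcomer $j$ thus agree on at most $\tau-2$ of the $t-1$ messages from the other newcomers. They differ in at least $t-\tau+1=l+2b+1$ of them, so $c_j$ is recovered.
\end{IEEEproof}

The second code is that of Wang and Zhang \cite{WZ}, with reduced degrees.

\begin{prop}\label{prop:mbr}
With unlimited storage, $\beta=2$ and $\beta'=1$, the size $B=K(2D+\tau-K)$ is achievable, with exact repair.
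\end{prop}

\begin{IEEEproof}
The object is a polynomial $Q(X,Y)$ whose monomials $X^iY^j$ satisfy $i<D$, $j<D+\tau$ and $\min\{i,j\}<K$. There are $K(2D+\tau-K)$ such monomials. For distinct $\lambda_1,\ldots,\lambda_n$, node $i$ stores $Q(\lambda_i,Y)$ and $Q(X,\lambda_i)$. If the contents of $K$ nodes vanish, then $Q$ is divisible by the product of $(X-\lambda_i)(Y-\lambda_i)$ over these nodes. The leading monomial of a nonzero multiple of this product has both degrees at least $K$, so $Q=0$. Hence data collectors succeed.

Helper $i$ sends $Q(\lambda_i,\lambda_j)$ and $Q(\lambda_j,\lambda_i)$ to newcomer $j$. The former values form a Reed-Solomon codeword of length $d$ and dimension $D$, from which the newcomer decodes $Q(X,\lambda_j)$. It sends $Q(\lambda_{j'},\lambda_j)$ to each newcomer $j'$. Counting its own, it is then due $d+t$ values of $Q(\lambda_j,Y)$, a polynomial of degree less than $D+\tau$. The redundancy is $\Lc_0+l+2(\Bc_0+b)$, which corrects the erasures and errors of both phases.
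\end{IEEEproof}

\section{Practical aspects}

The criterion (\ref{eq:threshold}) is easy to apply, but the ordered codes are a proof of existence rather than a design. The range $L$ in Lemma \ref{lem:osi} is a tower of exponentials, and we use that lemma repeatedly. The capacities of Theorem \ref{thm:cap} are approached, and we do not claim that a finite block length attains them. The labels also depend on the history of failures, which must be known reliably.

Some features of the construction are nevertheless attractive. No trusted hashes, keys or random bits are used, and pollution never reaches the memory of an honest node. The stored data depends on the attack only through $D$ and $K$. The level of protection against live nodes can therefore be chosen at each repair, by contacting $D+\Lc_0+2\Bc_0$ helpers, as with the universally resilient codes of \cite{RSRK}.

\section{Related works}

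The trade-off without attacks is due to \cite{DGWWR} for single repairs, and to \cite{KLS,SH} for collaborative ones. The expression (\ref{eq:ample}) is the min-cut for centralized repair of $t$ nodes, studied without an adversary in \cite{ZW}. Byzantine newcomers, the bounds with reduced $d$ and $t$, and the suggestion that collaboration can be harmful all come from \cite{OD}.

For $t=1$, Pawar, El Rouayheb and Ramchandran \cite{PER} proved the upper bound in (\ref{eq:alone}) against an omniscient adversary which controls a fixed number of nodes over the life of the system. Proposition \ref{prop:cut} is a Singleton type argument of the same kind. They attained their bound for unlimited storage and $d=n-1$. Error correcting codes with exact repair attain it at the two ends of the trade-off \cite{RSRK,YB}, and error correction in centralized repair at minimum storage is treated in \cite{YB,LGWZ}. Fan, Kosut and Wagner \cite{FKW} reached other points with nonlinear polytope codes. With $b\leq3$ corrupt nodes, these meet the bound when it does not exceed $(d-b)\beta$. None of these works addresses the collaborative phase.

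It was observed in \cite{RSRK} that a code tolerates errors when a helper's message does not depend on who the other helpers are. Property (A), with $i\neq j$ in place of $i<j$, is the repair identity of the product-matrix codes \cite{RSK}. Requiring it in both directions amounts to exact repair, which in general falls short of the min-cut \cite{Tian,Tian26}. Adding one code onto the downloads of another, as in Lemma \ref{lem:raise}, is reminiscent of piggybacking \cite{RSR}. Lemma \ref{lem:osi} was devised for online selection problems \cite{GST}, and a related statement appears in \cite{HMT}.

\section{Conclusion}

For deterministic zero-error schemes with $1\leq K\leq D$ and at least $d+t+K-1$ nodes, whether collaboration is ever worthwhile under a Byzantine attack is decided by the single inequality (\ref{eq:threshold}). When it fails, independent repairs are optimal, and ordered codes approach the whole min-cut trade-off. The same codes give the capacity of collaborative regeneration when the newcomers behave well and $\beta'\geq\alpha/t$. Three questions remain open: the interior of the trade-off above the threshold, whether the condition on $n$ can be dropped, and how short an ordered code can be.

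\end{document}
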